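# The price of dropping coherence: tight exponents for solving relaxed Markov decision processes from one-step samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linearly relaxed saddle-point problem for uniformly ergodic average-reward Markov decision processes, with features that represent the optimal value function and an optimal stationary distribution. Bas-Serrano and Neu showed that if the features are also *coherent*, a near-optimal policy can be found in a number of iterations that does not depend on the number of states $S$. We determine the dependence on $S$ when coherence is dropped, for planners that observe independent transitions started from the feature distributions. All other parameters are held fixed, and the accuracy $\varepsilon$ is a small enough constant.

If the decisions of each episode are taken at times $0,\dots,H$, the minimax number of transitions is $\widetilde\Theta(S^{(3^H-1)/(2\cdot3^H-1)})$. If the planner also receives the relaxed problem exactly, it is $\widetilde\Theta(S^{(1-3^{1-H})/2})$ for $H\ge2$. Without episodic structure, the exponent of $S$ is $\frac12-\Theta(\varepsilon^{\tau\ln3})$, where $\tau$ is the mixing parameter. The lower bounds use two feature distributions and at most two value features. The upper bounds come from adding linear constraints to the relaxed problem.

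## 1. Introduction

The linear-programming view of Markov decision processes (MDPs) goes back to Manne (1960), and it suggests a simple way to handle large state spaces: restrict the variables to low-dimensional sets (de Farias and Van Roy, 2003; Lakshminarayanan et al., 2018). Restricting both the value function and the state-action distribution gives a small bilinear saddle-point problem. Its solution need not be stationary, however, so the policy extracted from it may visit states that the solution ignores.

Bas-Serrano and Neu (2019) isolated this difficulty. Under realizability and a *coherence* condition on the features, they showed that Mirror Prox finds a near-optimal policy at a rate free of the number of states $S$. They also gave a three-state example in which, without coherence, a near-optimal saddle point yields a bad policy. That example defeats one rule for extracting a policy. It leaves open whether a better rule, a few more features or a few more samples would make coherence unnecessary.

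In this paper, we answer this question for planners that sample transitions from the feature distributions. We consider two models. In the *sampled model*, the samples are the only information about the dynamics. In the *exact model*, the planner also receives the relaxed problem without error. Suppose that the decisions of an episode are taken at times $0,\dots,H$. Under uniform ergodicity and realizability, and at a small constant accuracy, the optimal exponent of $S$ is as follows.

| $H$ | 1 | 2 | 3 | 4 | general |
|---|---|---|---|---|---|
| exact model | $0$ | $1/3$ | $4/9$ | $13/27$ | $(1-3^{1-H})/2$ |
| sampled model | $2/5$ | $8/17$ | $26/53$ | $80/161$ | $(3^H-1)/(2\cdot3^H-1)$ |

The powers of three come from one phenomenon. Given $n\le\sqrt S$ samples, probability mass $p$ can flow unnoticed into a set to which the features assign mass about $p^3n^2/S$, but not into a much lighter set. Our lower bound repeats such a step, and our algorithm rules out anything worse. We also show that restoring coherence with features fixed in advance can raise the Mirror Prox guarantee to its tabular order.

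The closest earlier results concern offline reinforcement learning. Zhan et al. (2022) and Chen and Jiang (2022) assume that both values and density ratios are realizable. They obtain guarantees using regularization, stronger coverage or an action gap, and their counterexamples concern particular algorithms. Foster et al. (2022) prove an $\Omega(S^{1/3})$ lower bound under value realizability and concentrability. Liu et al. (2026) prove a bound as large as $\Omega(\sqrt S)$ under value realizability, Bellman completeness and partial coverage. In those two constructions the optimal state-action distribution depends on a hidden set, so it is not realizable by a few known distributions. Our instances realize it as well, and our upper bound shows that the exponent then stays below $1/2$ at every fixed depth.

We borrow several ingredients. Planted subsets of states, including their use in several layers, come from Foster et al. An uncovered state with an unknown good action appears in Zhan et al., and Liu et al. combine unseen actions with a first decision masked by noise. Counting collisions and grouping points by probability are standard in distribution testing (Goldreich and Ron, 2000; Batu et al., 2001). Our contribution is the cubic law, in both directions, and the exponents that follow from it.

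Section 2 gives background. Section 3 defines the problem and proves the lower bound. Section 4 presents the algorithm and the matching guarantees, Section 5 analyzes it, and Section 6 discusses the results. The remaining proofs are in Appendix A.

**Notation.** $\Delta_M$ is the probability simplex in $\mathbb R^M$. We write $\mathrm{unif}(B)$ for the uniform distribution on $B$ and $\mathbb I_B$ for the indicator of $B$. Tildes hide logarithmic factors.

## 2. Preliminaries

An MDP has a finite state space $\mathcal X$ with $|\mathcal X|\le S$, finite action sets $\mathcal A(x)$, transition probabilities $P(x'|x,a)$ and rewards $r(x,a)\in[0,1]$. A stationary policy $\pi$ has transition matrix $P_\pi$. We write
$$(Qv)(x,a)=\sum_{x'}P(x'|x,a)v(x')-v(x).$$

**Assumption 1 (Uniform ergodicity).** There are $C\ge1$ and $\tau>0$ such that, for all policies $\pi$, state distributions $d,d'$ and $k\ge0$,
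$$\|(d-d')P_\pi^k\|_1\le Ce^{-k/\tau}\|d-d'\|_1.$$

Set $\tau_{\rm mix}=2C(\tau+1)$. Each policy then has a unique stationary state distribution $d_\pi$ and an average reward $\rho_\pi$. The optimal average reward $\rho^*$ satisfies the Bellman equation $\rho^*=\max_a(r+Qv^*)(x,a)$ for some function $v^*$ and all $x$ (Puterman, 1994, Section 8.4). Define the *gap* $g=\rho^*-r-Qv^*$ and let $g_\pi(x)=\sum_a\pi(a|x)g(x,a)$. The gap vanishes at states with a single action, and
$$\rho^*-\rho_\pi=\langle d_\pi,g_\pi\rangle,\qquad 0\le g\le\tau_{\rm mix}.\tag{1}$$
The identity follows from stationarity. For the upper bound, unrolling the Bellman equation along a greedy policy gives $|v^*(x)-v^*(x')|\le\sum_{k\ge0}Ce^{-k/\tau}\le C(\tau+1)$.

Some of our statements use episodic structure.

**Assumption 2 (Depth $H$).** There is a known state $x_0$ with $d_\pi(x_0)\ge1/\tau_{\rm mix}$ for all $\pi$. On any trajectory started from $x_0$ at time $0$, every state visited after time $H$ and before the first return to $x_0$ has a single action.

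## 3. The relaxed saddle-point problem without coherence

Let $F$ be a $|\mathcal X|\times N$ matrix with entries in $[-1,1]$. Let $W$ be a matrix whose rows $W_1,\dots,W_M$ are state-action distributions. The relaxed problem is
$$\max_{y\in\Delta_M}\ \min_{u\in\mathbb R^N}\ \langle y,\;Wr+WQFu\rangle.\tag{2}$$

We write $d_y$ for the state marginal of $W^\top y$, and $\nu_y$ for the law of the next state when $(x,a)\sim W^\top y$. For the $i$th row alone we write $d_i$ and $\nu_i$. The extracted policy is $\pi_y(a|x)=(W^\top y)(x,a)/d_y(x)$, defined arbitrarily where $d_y(x)=0$. Thus $\nu_y=d_yP_{\pi_y}$, which may differ from $d_y$.

**Assumption 3 (Realizability).** Some solution of the Bellman equation has the form $v^*=Fu^*$ with $\|u^*\|_\infty\le U\tau_{\rm mix}$. The stationary state-action distribution of some optimal policy is $W^\top y^*$ with $y^*\in\Delta_M$.

Following Bas-Serrano and Neu, we call $(W,F)$ *coherent with constant $U$* if, for every $y\in\Delta_M$ and $\|v\|_\infty\le1$, some $u$ with $\|u\|_\infty\le U$ satisfies $\langle\nu_y-d_y,Fu\rangle=\langle\nu_y-d_y,v\rangle$. Under coherence and Assumptions 1 and 3, their policy has suboptimality $\widetilde O(\tau_{\rm mix}^2N^2U^2/T)$ after $T$ iterations. We do not assume coherence.

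A *planner* knows $\mathcal X,\mathcal A,r,W,F$ and the parameters in the assumptions. For each row $i$, it receives $n$ independent transitions $(x,a,x')$ with $(x,a)\sim W_i$ and $x'\sim P(\cdot|x,a)$. In the **sampled model** it receives nothing else. In the **exact model** it also receives $WQF$. It may use unlimited computation and output any stationary policy.

A method that draws $n$ transitions from adaptively chosen rows can be simulated in either model. The sampled model therefore covers the algorithm of Chen et al. (2018). The exact model covers that of Bas-Serrano and Neu, already with $n=0$.

For $H\ge1$, the exponents in the table are
$$\alpha_H=\frac12-\frac1{2D_H},\qquad D_H=\begin{cases}3^{H-1}&\text{in the exact model,}\\2\cdot3^H-1&\text{in the sampled model.}\end{cases}$$

**Theorem 1.** *Let $\tau>0$ and $S\ge2^{10}$. Let $H\ge2$ in the exact model and $H\ge1$ in the sampled model. There is a finite family of MDPs with at most $S$ states and three actions per state, sharing $\mathcal X,\mathcal A,r,W,F$ and satisfying Assumptions 1–3 with $C=U=1$, $M=2$ and $N\le2$, with the following property. Every planner with $n\le S^{\alpha_H}/48$ has*
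$$\mathbb E[\rho^*-\rho_\pi]\ge\frac{e^{-(H+1)/\tau}}{32}$$
*on some member. In the exact model, $N=1$ and all members have the same $v^*$ and $\rho^*$.*

For $\tau\ge H+1$, the loss exceeds $1/100$.

**Proof.** The MDP offers a choice between two branches. In one of them, the corresponding row of $W$ is stationary. In the other, trajectories are confined to hidden sets of rapidly decreasing weight.

*Parameters.* Let $s=\lfloor\log_2S\rfloor-1$, so that $s\ge9$ and $2^s>S/4$. Set
$$(L,D)=\begin{cases}\big(\min\{H-1,\lfloor\log_3s\rfloor\},\ 3^L\big)&\text{in the exact model,}\\ \big(\min\{H,\lfloor\log_3s\rfloor\},\ 2\cdot3^L-1\big)&\text{in the sampled model.}\end{cases}$$
Put $\lambda=2^{-\lceil s/D\rceil}$ and $m=\sqrt{\lambda2^s}$. If $D=D_H$, then $m^2\ge S^{2\alpha_H}/8$. Otherwise $D>s/3$, so $\lambda\ge1/8$ and $m^2\ge S/32$. In both cases $m\ge S^{\alpha_H}/6$, and hence $n\le m/8$.

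Let $p_0=1$, and for $1\le h\le L$ define
$$q_h=\tfrac12\lambda^{3^{h-1}},\qquad p_h=q_1\cdots q_h=2^{-h}\lambda^{(3^h-1)/2},\qquad K_h=q_h2^{s-h}.$$
Each $K_h$ is a positive integer, because $3^{h-1}\lceil s/D\rceil\le2s/3$ and $h+1\le s/3$. Direct substitution, together with $\lambda^D2^s\le1$, gives
$$\frac{p_{h-1}^2}{K_h}=\frac{2^{3-h}}{m^2},\qquad mp_L\le\tfrac12\ \text{ (exact model)},\qquad mp_L^2\le\tfrac14\ \text{ (sampled model)}.\tag{3}$$

*The MDPs.* The states are $x_0,x_+,x_-$, the layers $B_h^a$ of size $2^{s-h}$ for $a\in\{1,2\}$ and $1\le h\le L$, and, in the exact model only, one more state $z$. There are at most $2^{s+1}\le S$ states. The reward is $0$ at $x_-$ and $1$ elsewhere. The state $x_0$ has actions $1,2$. Unless specified below, other states have the single action $1$.

A member of the family is indexed by a *deceptive branch* $b\in\{1,2\}$, sets $A_h\subset B_h^b$ of size $K_h$, and an action $\sigma\in\{2,3\}$. The other branch is *honest*. Let $\gamma=e^{-1/\tau}$. Let $\eta=0$ in the exact model and $\eta=p_L/2$ in the sampled model.

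At each step the process moves to $x_0$ with probability $1-\gamma$. Otherwise it follows the kernel $P_0$ below, under which $x_+$ and $x_-$ are absorbing.

- **Honest branch $a$.** Action $a$ at $x_0$ leads to $x_-$ with probability $1/2$, and to $\mathrm{unif}(B_1^a)$ otherwise. For $h<L$, a state of $B_h^a$ moves to $\mathrm{unif}(B_{h+1}^a)$ with probability $q_h$, and to $x_+$ otherwise.
- **Deceptive branch $b$.** Action $b$ at $x_0$ leads to $x_-$ with probability $1/2+\eta$, and to $\mathrm{unif}(A_1)$ otherwise. For $h<L$, states of $A_h$ move to $\mathrm{unif}(A_{h+1})$, and the other states of $B_h^b$ move to $x_+$.
- **Last layers, exact model.** States of $A_L$ move to $z$, and all other last-layer states move to $x_+$. The state $z$ has actions $2,3$. Action $\sigma$ leads to $x_+$ and the other one to $x_-$.
- **Last layers, sampled model.** Last-layer states have actions $1,2,3$. In the honest branch, action $1$ leads to $x_-$ with probability $q_L$ and to $x_+$ otherwise. In the deceptive branch, action $\sigma$ on $A_L$ and action $1$ off $A_L$ lead to $x_+$. All remaining actions lead to $x_-$.

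Let the *reference MDP* be the one in which both branches are honest. Define $W_a$ as the stationary state-action distribution, in the reference MDP, of playing $a$ at $x_0$ and $1$ in the layers. It is uniform within each layer, and
$$W_a(B_h^a)=\tfrac12(1-\gamma)\gamma^hp_{h-1}.\tag{4}$$

*The assumptions.* The restarts give Assumption 1 with $C=1$. They also give $d_\pi(x_0)=1-\gamma\ge1/(\tau+1)$. The last decision is taken by time $H$, so Assumption 2 holds.

If $T$ is the hitting time of $x_-$ from $x_0$ under $P_0$, then $\rho_\pi=1-\mathbb E_\pi[\gamma^T]$, with $\gamma^\infty=0$. Consider the equations
$$J(x_-)=1,\qquad J(x)=\gamma\min_a\sum_{x'}P_0(x'|x,a)J(x')\quad(x\ne x_-).$$
In the exact model they are solved by $J(x_0)=\gamma/2$, with $J=0$ at all remaining states. In the sampled model they are solved by
$$J(x_0)=\tfrac\gamma2(1+\gamma^Lp_L),\qquad J=\gamma^{L-h+1}q_h\cdots q_L\ \text{ on the $h$th honest layer},$$
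again with $J=0$ at all remaining states.

Substitution shows that $v^*=-J/(1-\gamma)$ and $\rho^*=1-J(x_0)$ solve the Bellman equation. Entering the honest branch and playing action $1$ is optimal, and the stationary distribution of this policy is a row of $W$.

The function $J$ depends at most on $b$. Taking its one or two versions as the columns of $F$ gives Assumption 3 with $U=1$. In the exact model, both rows of $W$ are supported on pairs with zero gap and both have mean reward $\rho^*$. Hence $WQF=0$ for every member, and this matrix tells the planner nothing.

*The loss.* Draw $b,A_1,\dots,A_L,\sigma$ uniformly and independently. Appendix A.1 proves the following.

**Lemma 2.** *Given $b$, the law of the samples is within total variation distance $1/4$ of their law in the reference MDP.*

Since $\pi(1|x_0)+\pi(2|x_0)=1$, the lemma gives $\mathbb E[\pi(b|x_0)]\ge\frac12-\frac14=\frac14$. Moreover, $\sigma$ affects no pair in the support of $W$, so it is independent of $(b,A_1,\dots,A_L,\pi)$.

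If the first action is honest, the conditional mean of $\gamma^T$ is at least $J(x_0)$. If it is $b$, the event $T=1$ alone contributes $\gamma(\frac12+\eta)\ge J(x_0)$. With the remaining probability $\frac12-\eta\ge\frac14$, the process reaches, by time $H$, a state where only $\sigma$ avoids $x_-$. Averaged over $\sigma$, the policy errs there with probability at least $1/2$. Therefore
$$\mathbb E[\rho^*-\rho_\pi]\ge\tfrac18\gamma^{H+1}\,\mathbb E[\pi(b|x_0)]\ge\tfrac1{32}\gamma^{H+1}.$$
Some member of the family attains at least this average. ∎

The same family shows that adding features is not a cheap way to restore coherence.

**Proposition 3.** *Consider the family of Theorem 1 in the exact model. Let $F'$ have $N'$ columns and entries in $[-1,1]$. If $(W,F')$ is coherent with constant $U'$ in every member, then $N'U'\ge S^{\alpha_H}/48$.*

When $3^{H-1}\ge\log_2S$, this gives $(N'U')^2=\Omega(S)$. The Mirror Prox guarantee is then no better than the tabular guarantee $\widetilde O(\tau_{\rm mix}^2S/T)$ of Bas-Serrano and Neu, although one feature represents $v^*$ throughout the family.

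## 4. Algorithm and main results

Our algorithm rests on one consequence of stationarity: $y_i^*\nu_i\le\nu_{y^*}=d_{y^*}$ for every $i$. A state that is reached early, or reached twice, is therefore unlikely to have very small mass under $d_{y^*}$. We impose this requirement on $y$.

Fix $\delta\in(0,1)$ and a power of two $n\le\sqrt S$, and let $\Lambda=2M(1+\ln n)/\delta$. Let $X_{i,k}$ be the next state in the $k$th transition from row $i$. Define $Y$ as the set of $y\in\Delta_M$ such that, for all $i\le M$ and $k\le n$,
$$d_y(X_{i,k})\ge\frac{y_i}{\Lambda kS},\tag{5}$$
$$d_y(X_{i,k})\ge\frac{y_i}{\Lambda k^2}\quad\text{if }X_{i,k}\in\{X_{i,1},\dots,X_{i,k-1}\}.\tag{6}$$
Under Assumption 2 we also require $d_y(x_0)\ge1/\tau_{\rm mix}$.

In the exact model, let $\widehat G=WQF$. In the sampled model, let the $i$th row of $\widehat G$ be the average of $F(x',\cdot)-F(x,\cdot)$ over the transitions from row $i$. The algorithm outputs $\pi_{\widehat y}$, where
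$$\widehat y\in\arg\max_{y\in Y}\ \min_{\|u\|_\infty\le U\tau_{\rm mix}}\ \langle y,\;Wr+\widehat Gu\rangle.\tag{7}$$
If $Y$ is empty, it outputs any policy. Since $d_y$ is linear in $y$, this is a linear program with $M+N$ variables and $O(Mn+N)$ constraints.

Fix $C,U\ge1$, $\tau>0$, and bounds $M,N\ge2$ on the numbers of features. Let $n^*(S,\varepsilon)$ be the least $n$ for which some planner has expected suboptimality at most $\varepsilon$ on all instances with at most $S$ states that satisfy Assumptions 1 and 3. Define $n_H^*(S,\varepsilon)$ in the same way for instances that also satisfy Assumption 2.

**Theorem 4.** *There is a fixed polynomial $\Gamma$ in $M,N,U,\tau_{\rm mix},H,1/\varepsilon$ and $\log S$ such that, in both models and for all $H\ge1$, $S\ge2$ and $\varepsilon\in(0,1)$,*
$$n_H^*(S,\varepsilon)\le\Gamma S^{\alpha_H}.$$
*If $H\ge\tau\ln(4C\tau_{\rm mix}/\varepsilon)$, then also $n^*(S,\varepsilon)\le\Gamma S^{\alpha_H}$.*

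The planner is (7) whenever the sample size it needs is at most $\sqrt S$. This holds for all large $S$ when the other parameters are fixed. Otherwise we use the identity tests of Lemma 8 below.

Together, Theorems 1 and 4 determine the dependence on $S$.

**Corollary 5.** *The following hold in both models, with $C,\tau,U,M,N$ fixed.*

1. *Fix $H$ as in Theorem 1 and $0<\varepsilon<e^{-(H+1)/\tau}/32$. Then $n_H^*(S,\varepsilon)=\widetilde\Theta(S^{\alpha_H})$ as $S\to\infty$.*
2. *There are $c_1,c_2,\varepsilon_0>0$, depending only on $C$ and $\tau$, such that for each $\varepsilon\in(0,\varepsilon_0)$ and all sufficiently large $S$,*
$$S^{\frac12-c_1\varepsilon^{\tau\ln3}}\le n^*(S,\varepsilon)\le S^{\frac12-c_2\varepsilon^{\tau\ln3}}.$$

The second statement uses only the ergodicity and realizability assumptions of Bas-Serrano and Neu.

## 5. Analysis

By (1), we must bound the gap under the stationary distribution of the output policy. The relaxed objective controls it under $W^\top\widehat y$ instead.

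**Lemma 6.** *Suppose that Assumptions 1 and 3 hold, and let $R=6NU\sqrt{\ln(2MN/\delta)}$. With probability at least $1-2\delta$, we have $y^*\in Y$ and*
$$\langle W^\top\widehat y,g\rangle\le\begin{cases}0&\text{in the exact model,}\\ \tau_{\rm mix}R/\sqrt n&\text{in the sampled model.}\end{cases}$$

The next lemma is the main step. It limits how much a single transition can increase the mass of any set.

**Lemma 7.** *Let $\ell=\lceil\log_2(2Mn(S+1)^{M+1}/\delta)\rceil$ and $\kappa=28\ell\sqrt{M\Lambda}\log_2(2n)$. With probability at least $1-\delta$, simultaneously for all $y\in Y$ and $f:\mathcal X\to[0,1]$,*
$$\langle\nu_y,f\rangle\le\kappa\max\left\{\left(\frac{S\langle d_y,f\rangle}{n^2}\right)^{1/3},\ \frac1n\right\}.$$

For larger sample sizes, stationarity can be tested directly.

**Lemma 8.** *In both models, $n^*(S,\varepsilon)=\widetilde O(M\tau_{\rm mix}^2\sqrt S/\varepsilon^2)$.*

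**Proof of Theorem 4.** Work on the events of Lemmas 6 and 7, which hold together with probability at least $1-3\delta$. Write $\pi=\pi_{\widehat y}$ and
$$\xi_k=\frac{\langle d_{\widehat y},P_\pi^kg_\pi\rangle}{\tau_{\rm mix}},\qquad\omega_k=\max\left\{\frac{n\xi_k}{\sqrt S},\ S^{-3/2}\right\}.$$
Since $\nu_{\widehat y}=d_{\widehat y}P_\pi$, Lemma 7 applied to $f=P_\pi^kg_\pi/\tau_{\rm mix}$ gives
$$\omega_{k+1}\le\kappa\,\omega_k^{1/3}.$$
As $\omega_0\le1$, it follows that $\omega_k\le\kappa^{3/2}\omega_0^{3^{-H}}$ for all $k\le H$.

By Lemma 6, $\omega_0=S^{-3/2}$ in the exact model and $\omega_0\le R\sqrt{n/S}$ in the sampled model. For $k\le H$ we obtain, respectively,
$$\xi_k\le\kappa^{3/2}\frac{S^{\alpha_H}}n\qquad\text{and}\qquad\xi_k\le\kappa^{3/2}R\left(\frac{S^{\alpha_H}}n\right)^{1-3^{-H}/2}.$$
When $n\ge S^{\alpha_H}$, both imply
$$\xi_k\le\kappa^{3/2}R\,(S^{\alpha_H}/n)^{5/6}\qquad(k\le H).\tag{8}$$

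Suppose that Assumption 2 holds, and let $T_0$ be the first return time to $x_0$. The regenerative formula for $d_\pi$ gives
$$\rho^*-\rho_\pi=d_\pi(x_0)\,\mathbb E_\pi\Big[\sum_{t<T_0}g_\pi(x_t)\Big]\le\sum_{k=0}^H(P_\pi^kg_\pi)(x_0)\le\tau_{\rm mix}^2\sum_{k=0}^H\xi_k.\tag{9}$$
The first inequality holds because the gap is nonnegative and vanishes at times $H<t<T_0$. The second uses $d_{\widehat y}(x_0)\ge1/\tau_{\rm mix}$.

Without Assumption 2, we use $\|d_\pi-d_{\widehat y}P_\pi^H\|_1\le2Ce^{-H/\tau}$ and (1) to get
$$\rho^*-\rho_\pi\le\tau_{\rm mix}\big(\xi_H+Ce^{-H/\tau}\big).\tag{10}$$

Now take $\delta=\varepsilon/6$, and let $\bar\kappa$ be the value of $\kappa$ with $n$ replaced by $\sqrt S$. Let $n$ be the least power of two satisfying
$$n\ge\left(\frac{4(H+1)\tau_{\rm mix}^2R\,\bar\kappa^{3/2}}{\varepsilon}\right)^{6/5}S^{\alpha_H}.$$
If $n\le\sqrt S$, then (8) bounds (9) by $\varepsilon/4$. Under the stated condition on $H$, it bounds (10) by $\varepsilon/2$. The failure event adds at most $3\delta=\varepsilon/2$ to the expected loss.

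If $n>\sqrt S$, we use Lemma 8, whose sample size is then at most a polynomial factor times $n$. ∎

**Proof of Corollary 5.** The first statement combines Theorems 1 and 4. For the second, note that in both models
$$\tfrac14\,3^{-H}\le\tfrac12-\alpha_H\le\tfrac32\,3^{-H}.$$
Apply Theorem 1 with the largest $H$ for which $e^{-(H+1)/\tau}>32\varepsilon$. This $H$ is at least $2$ when $\varepsilon$ is small. Apply Theorem 4 with $H=\lceil\tau\ln(4C\tau_{\rm mix}/\varepsilon)\rceil$.

Both choices differ from $\tau\ln(1/\varepsilon)$ by an amount bounded in terms of $C$ and $\tau$. In both cases, therefore, $3^{-H}=\Theta(\varepsilon^{\tau\ln3})$. For large $S$, constant and logarithmic factors are absorbed by adjusting $c_1$ and $c_2$. ∎

## 6. Discussion

Our results show how far the guarantee of Bas-Serrano and Neu extends. In the two models considered, no algorithm or extraction rule can stay independent of $S$ under ergodicity and realizability alone. Realizability still has value: at any fixed accuracy, the number of samples needed is polynomially smaller than $\sqrt S$, the worst-case cost of testing whether a distribution equals a known one.

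Chen et al. (2018) assume that every stationary distribution is within a constant factor of uniform, and they constrain $d_y$ from below at every state. Our hard instances violate that assumption, so they do not contradict their theorem. Constraints (5) and (6) are a data-driven replacement for theirs that needs no such assumption.

The results have three limitations. First, the lower bound depends on the access model: a planner that can follow trajectories from $x_0$ easily detects the deceptive branch. Second, the upper bound uses exact realizability and the actual probabilities in $W$, which is more information than density ratios relative to an unknown data distribution. Third, we have not optimized the polynomial $\Gamma$. We leave open the exponents under approximate realizability and under other sampling schemes fixed in advance.

## Appendix A. Omitted proofs

### A.1 The proof of Lemma 2

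The samples from the honest row have the reference law and are independent of the rest, so we consider only row $b$.

Generate the hidden sets by labelling each layer $B_h^b$ with $1,\dots,2^{s-h}$ in uniformly random order, and letting $A_h$ consist of the first $K_h$ labels. Written in terms of labels, the transitions are i.i.d. and independent of the labelling.

The *skeleton* of a transition is obtained by replacing each layer state with the name of its layer. The *scrambled data* have the same skeletons as the real data, with each occurrence of a layer state replaced by an independent uniform state of that layer.

*Real and scrambled data.* A transition has at most one endpoint in $B_h^b$. By (4) and the definition of $P_0$, each endpoint lies there with probability at most $p_{h-1}/2$. Given that it does, it is uniform on at least $K_h$ labels. Two given transitions therefore share a label in this layer with probability at most $p_{h-1}^2/K_h$. By (3), some label is repeated with probability at most
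$$\frac{n^2}2\sum_h\frac{2^{3-h}}{m^2}\le\frac{4n^2}{m^2}\le\frac1{16}.$$
The same bound holds for a repeated layer state in the scrambled data.

Condition on labelled transitions with no repeated label. The states observed in each layer then form a uniformly random tuple of distinct states, independently across layers. The scrambled data have this same law when conditioned on having no repeated layer state. Hence the real and scrambled data are within total variation distance $1/8$.

*Scrambled and reference data.* In the reference MDP, the layer states are independent and uniform given the skeletons. It thus suffices to compare the skeletons, which are i.i.d. in both cases. A uniform state of $B_h^b$ belongs to $A_h$ with probability $q_h$, so the skeleton laws agree for transitions out of layers $h<L$.

In the exact model, they differ only through transitions out of $A_L$. These occur with probability at most $p_L/2$ each, so the distance is at most $np_L/2\le1/32$.

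In the sampled model, they also agree at layer $L$ and differ only at $x_0$. The relative entropy per transition is at most that of $\mathrm{Bernoulli}(\frac12+\eta)$ with respect to $\mathrm{Bernoulli}(\frac12)$, which is at most $4\eta^2=p_L^2$. By Pinsker's inequality and (3), the distance is at most $\sqrt{np_L^2/2}\le1/8$.

The triangle inequality completes the proof. ∎

### A.2 The proof of Proposition 3

Fix $b$ and draw the sets $A_h$ uniformly. Write $w_h=W_b(B_h^b)$, so that $w_h\le w_1p_{h-1}$ by (4). Since $W_b$ is stationary in the reference MDP,
$$\zeta:=\nu_b-d_b=\sum_{h=1}^Lw_h\big(\mathrm{unif}(A_h)-\mathrm{unif}(B_h^b)\big)+\gamma q_Lw_L\big(\mathbb I_{\{z\}}-\mathbb I_{\{x_+\}}\big).$$
The first layer alone gives $\|\zeta\|_1\ge2(1-q_1)w_1\ge w_1$.

If $\|f\|_\infty\le1$, the average of $f$ over $A_h$ is an unbiased estimate of its average over $B_h^b$, with variance at most $1/K_h$. By (3),
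$$\mathbb E|\langle\zeta,f\rangle|\le w_1\Big(\sum_h\frac{p_{h-1}}{\sqrt{K_h}}+2p_L\Big)\le\frac{8w_1}m.$$
Coherence, applied to the sign vector of $\zeta$, gives $\|\zeta\|_1\le U'\|F'^\top\zeta\|_1$. Taking expectations yields $w_1\le8U'N'w_1/m$. Hence $N'U'\ge m/8\ge S^{\alpha_H}/48$. ∎

### A.3 The proof of Lemma 6

Constraints with $y_i^*=0$ hold trivially at $y^*$. If $y_i^*>0$, then $d_{y^*}(x)<ty_i^*$ implies $\nu_i(x)<t$. For a given pair $(i,k)$, constraint (5) therefore fails with probability at most $S/(\Lambda kS)=1/(\Lambda k)$. Constraint (6) fails with probability at most
$$(k-1)\sum_{x:\ \nu_i(x)<1/(\Lambda k^2)}\nu_i(x)^2\le\frac1{\Lambda k}.$$
These probabilities sum to at most $2M(1+\ln n)/\Lambda=\delta$. The constraint at $x_0$, when imposed, holds by Assumption 2.

By Hoeffding's inequality, with probability at least $1-\delta$ every entry of $\widehat G-WQF$ has absolute value at most $t=\sqrt{8\ln(2MN/\delta)/n}$. In the exact model we may take $t=0$.

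Stationarity gives $(WQF)^\top y^*=0$, so the objective of (7) at $y^*$ is at least $\rho^*-NU\tau_{\rm mix}t$. Choosing $u=u^*$ shows that the objective at $\widehat y$ is at most $\rho^*-\langle W^\top\widehat y,g\rangle+NU\tau_{\rm mix}t$. Optimality of $\widehat y$ gives $\langle W^\top\widehat y,g\rangle\le2NU\tau_{\rm mix}t$. ∎

### A.4 The proof of Lemma 7

*A uniform event.* Let $\mathcal E$ be the family of sets $\{x:d_y(x)<c\}$ with $y\in\Delta_M$ and $c\in\mathbb R$. These sets are cut out by halfspaces from the points $(d_1(x),\dots,d_M(x))\in\mathbb R^M$. Halfspaces have VC dimension $M+1$, so Sauer's lemma gives $|\mathcal E|\le(S+1)^{M+1}$.

We claim that, with probability at least $1-\delta$, the following hold for all $i\le M$, $k\le n$ and $E\in\mathcal E$:

- (a) If none of $X_{i,1},\dots,X_{i,k}$ lies in $E$, then $\nu_i(E)\le\ell/k$.
- (b) If no state of $E$ occurs twice among them, then $\|\nu_i\mathbb I_E\|_2\le14\ell/k$.

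For a fixed triple $(i,k,E)$, statement (a) fails with probability at most $e^{-\ell}$.

For (b), suppose that $w=\|\nu_i\mathbb I_E\|_2>14\ell/k$. The first $k$ samples then contain $\ell$ disjoint blocks of length $j=\lceil12/w\rceil+1\le14/w$. Let $Z$ count the pairs in one block that coincide at a state of $E$. Then $\mathbb EZ=\binom j2w^2\ge72$. Disjoint pairs are independent and $\sum_{x\in E}\nu_i(x)^3\le w^3$, so
$$\operatorname{Var}Z\le\mathbb EZ+j(j-1)(j-2)w^3\le\mathbb EZ+(2\mathbb EZ)^{3/2}.$$
Chebyshev's inequality gives $\mathbb P[Z=0]\le\frac1{72}+\frac13<\frac12$. Thus (b) fails with probability at most $2^{-\ell}$. A union bound proves the claim.

*Consequences of the constraints.* On this event, fix $y\in Y$ and $f$. Put
$$\bar f=\langle d_y,f\rangle,\qquad t=\max\{(S\bar f/n^2)^{1/3},\,1/n\}.$$
If $t\ge1$ there is nothing to prove. Otherwise let $k_0=\lfloor1/t\rfloor$, so that $1\le k_0\le n$ and $1/k_0\le2t$. Since $\bar f\le1$ and $n^2\le S$, we also have $\sqrt{\bar f}\le t$.

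Fix $i$ with $y_i>0$ and define
$$E_0=\Big\{x:d_y(x)<\frac{y_i}{\Lambda k_0S}\Big\},\qquad E_k=\Big\{x:d_y(x)<\frac{y_i}{\Lambda k^2}\Big\}\quad(1\le k\le n).$$
By (5), none of the first $k_0$ samples lies in $E_0$. By (6), no state of $E_k$ occurs twice among the first $k$. Hence
$$\nu_i(E_0)\le2\ell t,\qquad\|\nu_i\mathbb I_{E_k}\|_2\le14\ell/k.$$

*Summing over scales.* If $d_y\ge c>0$ on a set $B$, then the Cauchy–Schwarz inequality and $f^2\le f$ give
$$\sum_{x\in B}\nu_i(x)f(x)\le\|\nu_i\mathbb I_B\|_2\sqrt{\bar f/c}.$$
The following sets cover $\mathcal X$. The bounds above give their contributions to $y_i\langle\nu_i,f\rangle$.

| Set | Contribution at most |
|---|---|
| $E_0$ | $2\ell t\,y_i$ |
| $E_n\setminus E_0$ | $14\ell\sqrt{\Lambda y_i}\sqrt{k_0S\bar f/n^2}\le14\ell t\sqrt{\Lambda y_i}$ |
| $E_k\setminus E_{2k}$, for each $k=1,2,4,\dots,n/2$ | $28\ell\sqrt{\Lambda y_i\bar f}\le28\ell t\sqrt{\Lambda y_i}$ |
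| $\mathcal X\setminus E_1$ | $\sqrt{\Lambda y_i\bar f}\le t\sqrt{\Lambda y_i}$ |

Summing over the sets and over $i$, and using $\sum_i\sqrt{y_i}\le\sqrt M$, we obtain
$$\langle\nu_y,f\rangle\le t\Big(2\ell+\sqrt{M\Lambda}\,(14\ell+28\ell\log_2n+1)\Big)\le\kappa t.\qquad∎$$

### A.5 The proof of Lemma 8

We use the identity test of Valiant and Valiant (2017). For any known distribution $d$ on at most $S$ points and any $\beta\in(0,1)$, it distinguishes $\nu=d$ from $\|\nu-d\|_1\ge\beta$ with probability at least $2/3$, using $O(\sqrt S/\beta^2)$ samples from $\nu$. Majority voting reduces the error probability to $\delta'$ at the cost of a factor $O(\log(1/\delta'))$.

Set $\delta=\varepsilon/8$ and $\beta=\varepsilon/(2\tau_{\rm mix})$. Consider the grid of points of $\Delta_M$ whose coordinates are multiples of $1/K$. Let $n$ be the sample size of the test with $\delta'=\delta/(K+1)^M$. As $n$ grows only logarithmically in $K$, we can choose $K$ polynomial in $S,M,1/\beta,1/\delta$ so that $nM/K\le\delta$. Then $n$ has the claimed order.

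For each grid point $y$, form $n$ independent samples from $\nu_y$ by drawing $i_k\sim y$ and taking $X_{i_k,k}$ for $k\le n$. Test them against the known distribution $d_y$. Let $\widehat y$ maximize $\langle y,Wr\rangle$ among the accepted points, and output $\pi=\pi_{\widehat y}$. If no point is accepted, output any policy.

With probability at least $1-\delta$, every accepted point has $\|\nu_y-d_y\|_1<\beta$. Some grid point $y'$ satisfies $\|y'-y^*\|_1\le M/K$, so $\nu_{y'}$ and $d_{y'}$ are within total variation distance $M/K$. This point is accepted with probability at least $1-\delta-nM/K\ge1-2\delta$.

On these two events, $\langle\widehat y,Wr\rangle\ge\rho^*-\delta$. As in the analysis of Bas-Serrano and Neu, approximate stationarity and Assumption 1 give
$$\|d_{\widehat y}-d_\pi\|_1\le\sum_{k\ge0}\|(d_{\widehat y}-\nu_{\widehat y})P_\pi^k\|_1\le\tau_{\rm mix}\beta.$$
The expected suboptimality is therefore at most $3\delta+\delta+\tau_{\rm mix}\beta=\varepsilon$. ∎

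## References

- J. Bas-Serrano and G. Neu. Faster saddle-point optimization for solving large-scale Markov decision processes. arXiv:1909.10904, 2019.
- T. Batu, E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld and P. White. Testing random variables for independence and identity. *FOCS*, 2001.
- J. Chen and N. Jiang. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. *UAI*, 2022.
- Y. Chen, L. Li and M. Wang. Scalable bilinear π learning using state and action features. *ICML*, 2018.
- D. P. de Farias and B. Van Roy. The linear programming approach to approximate dynamic programming. *Operations Research*, 2003.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu. Offline reinforcement learning: fundamental barriers for value function approximation. *COLT*, 2022.
- O. Goldreich and D. Ron. On testing expansion in bounded-degree graphs. *ECCC*, 2000.
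- C. Lakshminarayanan, S. Bhatnagar and Cs. Szepesvári. A linearly relaxed approximate linear program for Markov decision processes. *IEEE Transactions on Automatic Control*, 2018.
- H. Liu, B. Snyder and C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- A. S. Manne. Linear programming and sequential decisions. *Management Science*, 1960.
- M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.
- G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 2017.
- W. Zhan, B. Huang, A. Huang, N. Jiang and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.
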